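# NONSTATIONARY VALUE ITERATION WITH EMPIRICAL MODELS: AVERAGE REWARD CRITERION

Claude

*Autonomous unpublished manuscript*

We study undiscounted nonstationary value iteration on Borel spaces when the $t$-th transition law is the empirical law generated by the first $t$ i.i.d. disturbances. The rewards are bounded, the model is continuous in the action, and the compact action sets are searched over growing finite subsets. The true and the mean transition laws satisfy Dobrushin's ergodicity condition, and the mean models converge uniformly to the true one. We prove that the increments and the relative values converge almost surely at each state, and that the greedy policy is average optimal. No continuity in the state and no disturbance density are required. For a finite action set, with known reward and system functions, the error is $O(t^{-1/9}\log^8t)$ on every state space. The empirical models need not be ergodic or converge in variation, and the estimation-and-control policy built from them can fail to be optimal.

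## 1. INTRODUCTION

Nonstationary value iteration (NVI) performs one dynamic programming step per period, each time with the latest available model. It is due to Federgruen and Schweitzer [3]. Hernández-Lerma [8, Theorems 5.7 and 6.8] proved that on Borel spaces it approximates the solution of the average reward optimality equation and yields an optimal policy, provided that

(i) the approximating models converge uniformly, the transition laws in variation norm, with summable errors, and

(ii) all of them satisfy Dobrushin's ergodicity condition with a common constant.

For these conclusions summability is easily removed (Remark 3.4). The rest of (i) and (ii) excludes the basic nonparametric model for a system $x_{t+1}=F(x_t,a_t,\xi_t)$, in which the law of $\xi_t$ is replaced by the empirical law. That model can stay at variation distance 2 from the true one, and it need not be ergodic.

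We show that for empirical models *convergence and ergodicity are needed only in the mean* (Theorem 4.2). The recursion uses no discounting, truncation or restarts, and it reuses every sample at every step. In particular, when $F$ and the reward are known and the disturbances are observed, the assumptions of [8] on the true model alone make the NVI policy optimal. In [8], NVI requires more than the principle of estimation and control (PEC), which solves each approximating model exactly. Here NVI succeeds where PEC fails (Example 5.2).

Earlier treatments of an unknown disturbance law impose further structure. Gordienko [5] and Luque-Vásquez and Minjárez-Sosa [15] combine the empirical law with a vanishing discount and continuity hypotheses. In [6, 10] the disturbances have a density, which is estimated. Kara, Raginsky and Yüksel [12] relax (i) to weak or setwise convergence, but keep ergodicity uniformly over the approximating models. Zhou, Song and Yüksel [18], and Chen, Isik and Milz [2] in the discounted case, obtain rates faster than ours for Lipschitz models. The empirical value iteration of [7] draws fresh samples at each step. Sparse sampling [13] needs no regularity in the state, but it uses a horizon much shorter than the sample size. In NVI the horizon equals the sample size. To our knowledge, its convergence with empirical models and merely measurable dependence on the state has not been proved before.

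Compared with [8], three things are given up. Convergence is pointwise in the state, maximization is over finite subsets of the actions, and the convergence of $v_t-tj^*$ in [8, Theorem 5.7(a)] is not asserted. Section 5 shows that each of the three stronger statements is false for empirical models. We do not claim that the exponent $1/9$ is optimal.

The proof borrows look-ahead trees from [13], resampling of stable functions from [1], the use of blocks of samples and of truncation in stability arguments from [4], and splitting from [17]. Its main new step shows that the most recent samples restore a weak span contraction on all states that can be reached in a moderate number of steps.

### Organization of the paper

Section 2 describes the model and proves two lemmas. Section 3 treats the recursion driven by the mean models. Section 4 contains the main theorem and deduces it from a comparison of the empirical and mean recursions. Section 5 gives the application to adaptive control and the counterexamples. The comparison theorem is proved in Section 6.

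### Terminology and notation

$M(X)$ is the space of bounded measurable functions on $X$. The symbol $\|\cdot\|$ stands for the supremum norm of a function and the variation norm of a signed measure. We put $\operatorname{sp}(u;S):=\sup_Su-\inf_Su$ and $\operatorname{sp}(u):=\operatorname{sp}(u;X)$. For a kernel $q$ we write $qu(k):=\int u(y)\,q(dy\mid k)$. The lattice operations on measures are $\wedge$ and $\vee$. The letter $C$ denotes positive constants that depend only on the numbers $\alpha$ and $R$ below and may change from line to line.

## 2. PRELIMINARIES

### The control model

Let $X$, $A$ and $\Xi$ be Borel spaces. The admissible actions at $x$ form a nonempty set $A(x)\subset A$, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is Borel. The state evolves by

**2.1** $$x_{t+1}=F(x_t,a_t,\xi_t),\qquad x_0\text{ given},$$

where $F$ is measurable and $\xi_0,\xi_1,\dots$ are i.i.d. in $\Xi$ with law $\nu$. The transition law $q(\cdot\mid k)$ is the law of $F(k,\xi_0)$, and $r:\mathbb K\to\mathbb R$ is a measurable reward. Every stochastic kernel on $X$ given $\mathbb K$ has such a representation [11, Lemma 3.22]. A policy may use $\xi_0,\dots,\xi_{t-1}$ in choosing $a_t$.

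The following conditions are in force unless stated otherwise. They are 2.3 and 2.6(4) of [8].

**2.2 Assumptions.**

(a) Each $A(x)$ is compact.

(b) $|r|\le R$, and $r(x,\cdot)$ and $qu(x,\cdot)$ are continuous on $A(x)$ for all $x\in X$ and $u\in M(X)$.

(c) For some $\alpha\in(0,1)$, $\|q(\cdot\mid k)-q(\cdot\mid k')\|\le2\alpha$ for all $k,k'\in\mathbb K$.

Put $\kappa:=1-\alpha$ and $H:=2R/\kappa$, and fix any state $x^*$. Condition (c) says that $q(\cdot\mid k)\wedge q(\cdot\mid k')$ has mass at least $\kappa$.

A Borel set with nonempty compact sections has measurable selectors $g_1,g_2,\dots$ whose values are dense in each section [14, Theorems 28.8 and 12.13]. We fix such selectors for $\mathbb K$ and put
$$A_t(x):=\{g_1(x),\dots,g_t(x)\}.$$

A dynamic programming operator whose kernel satisfies (c) contracts the span with modulus $\alpha$; see the proof of [8, Theorem 3.9(a)]. Banach's theorem therefore gives a number $j^*$ and a function $v^*\in M(X)$, with $v^*(x^*)=0$ and $\operatorname{sp}(v^*)\le H$, such that
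$$\max_{a\in A(x)}\phi(x,a)=0,\qquad\text{where}\quad\phi(x,a):=r(x,a)+qv^*(x,a)-j^*-v^*(x).\tag{OE}$$
Under any policy,

**2.3** $$\sum_{t<n}r(x_t,a_t)=nj^*+\sum_{t<n}\phi(x_t,a_t)+v^*(x_0)-v^*(x_n)+M_n,$$

where $M_n$ is a mean-zero martingale with bounded increments. Thus $j^*$ bounds the long-run average reward from above, both a.s. and in expectation. A policy is optimal in both senses if $n^{-1}\sum_{t<n}\phi(x_t,a_t)\to0$ a.s.

### Consequences of the assumptions

Write $Uu(x):=\max_{a\in A(x)}qu(x,a)$.

**2.4 Lemma.** Let $u_t\in M(X)$ be uniformly bounded and tend to zero pointwise. Then:

(a) $U|u_t|\to0$ pointwise.

(b) $n^{-1}\sum_{t<n}|u_t(x_t)|\to0$ a.s. under every policy.

*Proof.* (a) Let $\hat u_N:=\sup_{t\ge N}|u_t|$. The continuous functions $q\hat u_N(x,\cdot)$ decrease to zero on the compact set $A(x)$, and Dini's theorem applies.

(b) Let $j_N$ be the optimal average reward when $r$ is replaced by $\hat u_N$. By 2.3 for that model, the upper limit in (b) is a.s. at most $j_N$. Define $V_{N,0}:=0$ and $V_{N,i+1}:=\hat u_N+UV_{N,i}$. The optimality equation gives
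$$ij_N\le V_{N,i}(x^*)+2\kappa^{-1}\sup_t\|u_t\|.$$
By (a), $V_{N,i}\to0$ pointwise as $N\to\infty$ for each $i$. Hence $j_N\to0$. □

Condition 2.2(c) does not provide a common minorant of the transition probabilities. The next lemma serves in its place.

**2.5 Lemma.** Let $\{P_k\}$ be probability measures on $X$ with $(P_k\wedge P_{k'})(X)\ge\kappa$ for all $k,k'$. For each Borel set $B$ there are a set $B'\in\{B,X\setminus B\}$ and a measure $\mu$ with $\mu(X)\le\lceil4/\kappa\rceil$ such that
$$(P_k\wedge\mu)(B')\ge\kappa/4\quad\text{for all }k.$$

*Proof.* Let $n:=\lceil4/\kappa\rceil$ and $\mu_0:=0$. For $i=1,\dots,n$, stop if the pair $(B,\mu_{i-1})$ has the required property. Otherwise choose $k_i$ with $(P_{k_i}\wedge\mu_{i-1})(B)<\kappa/4$ and put $\mu_i:=\mu_{i-1}\vee P_{k_i}$.

Suppose that the construction reaches $\mu_n$. Comparing densities, we have for every $k$
$$P_k\wedge P_{k_i}\le P_{k_i}\wedge\mu_{i-1}+(P_k\wedge\mu_i-P_k\wedge\mu_{i-1}).$$
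Summation gives $\sum_i(P_k\wedge P_{k_i})(B)\le n\kappa/4+1\le n\kappa/2$. Hence $(P_k\wedge P_{k_i})(X\setminus B)\ge\kappa/2$ for some $i$. As $P_{k_i}\le\mu_n$, the pair $(X\setminus B,\mu_n)$ has the required property. □

## 3. APPROXIMATING MODELS

For $t\ge1$, let $r_t:\mathbb K\to\mathbb R$ and $F_t:\mathbb K\times\Xi\to X$ be nonrandom measurable maps. Let $\bar q_t(\cdot\mid k)$ be the law of $F_t(k,\xi_0)$. We call $(\bar q_t,r_t)$ the *mean model*. The main case is $F_t=F$ and $r_t=r$, in which the next assumptions hold automatically.

**3.1 Assumptions.**

(a) For every $t$, $|r_t|\le R$ and $\bar q_t$ satisfies 2.2(c) with the same $\alpha$.

(b) $\rho(t):=\|r_t-r\|\to0$ and $\pi(t):=\sup_k\|\bar q_t(\cdot\mid k)-q(\cdot\mid k)\|\to0$.

Fix $v_1\in M(X)$, enlarging $R$ so that $\|v_1\|\le R$. The *mean recursion* starts at $\bar v_1:=v_1$ and is given by

**3.2** $$\bar v_{t+1}(x):=\bar T_t\bar v_t(x):=\max_{a\in A_t(x)}\bar Q_t(x,a),\qquad\bar Q_t:=r_t+\bar q_t\bar v_t.$$

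Since $\operatorname{sp}(\bar v_{t+1})\le2R+\alpha\operatorname{sp}(\bar v_t)$, we have $\operatorname{sp}(\bar v_t)\le H$ for all $t$.

The loss from restricting the actions is $\omega_t(x):=\min_{a\in A_t(x)}|\phi(x,a)|$. By 2.2(b) it decreases to zero pointwise. Put
$$\varepsilon(t):=\rho(t)+\pi(t)+\|\omega_t\|,\qquad\Delta_t:=\alpha^t+\sum_{s=1}^t\alpha^{t-s}\varepsilon(s),\qquad e_t:=\bar v_t-\bar v_t(x^*)-v^*,$$
$$\zeta_t(x):=|e_t(x)|+\omega_t(x)+\max_{a\in A_t(x)}\big|\bar Q_t(x,a)-\bar v_t(x^*)-j^*-v^*(x)-\phi(x,a)\big|.$$

**3.3 Lemma.** Under Assumptions 3.1, the functions $\zeta_t$ are uniformly bounded and tend to zero pointwise. Moreover, $\|\zeta_t\|\le C\Delta_t$.

*Proof.* The last term of $\zeta_t$ is at most $\rho(t)+H\pi(t)+U|e_t|$. By Lemma 2.4(a), it suffices to prove the assertions for $e_t$. Clearly $\|e_t\|\le\operatorname{sp}(e_t)\le2H$. From (OE),
$$|\bar T_tv^*-v^*-j^*|\le\rho(t)+H\pi(t)+\omega_t.$$
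Span contraction now gives $\operatorname{sp}(e_{t+1})\le\alpha\operatorname{sp}(e_t)+C\varepsilon(t)$, and so $\|e_t\|\le C\Delta_t$.

For pointwise convergence, let $f_{t,n}:=\bar T_{t-1}\cdots\bar T_{t-n}v^*-v^*-nj^*$, with $f_{t,0}=0$. Then
$$|f_{t+1,n+1}|\le\rho(t)+(H+\|f_{t,n}\|)\pi(t)+\omega_t+U|f_{t,n}|.$$
By induction and Lemma 2.4(a), $f_{t,n}\to0$ boundedly and pointwise for each fixed $n$. Since $\operatorname{sp}(e_t-f_{t,n})\le2H\alpha^n$ and $e_t(x^*)=0$, we get $\limsup_t|e_t(x)|\le2H\alpha^n$ for every $n$. □

**3.4 Remark.** Suppose that the mean models satisfy 2.2(b) and that 3.2 is maximized over all of $A(x)$. The same proof then applies with $\omega_t=0$ and gives parts (b)–(d) of [8, Theorem 5.7] without summability. This is a standard contraction argument (compare [9, Chapter 3]), and we claim no novelty for it.

## 4. NONSTATIONARY VALUE ITERATION

The *empirical model* at time $t$ has the transition law
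$$q_t(B\mid k):=\frac1t\sum_{j=0}^{t-1}1_B\big(F_t(k,\xi_j)\big).$$
Starting from $v_1$, define

**4.1** $$v_{t+1}(x):=T_tv_t(x):=\max_{a\in A_t(x)}Q_t(x,a),\qquad Q_t:=r_t+q_tv_t.$$

The *NVI policy* takes $a_0=g_1(x_0)$. For $t\ge1$ it takes the first of $g_1(x_t),\dots,g_t(x_t)$ that maximizes $Q_t(x_t,\cdot)$.

The same disturbances drive the system and the recursion. Independent simulation is a special case: let $\xi_t$ have two independent components, one used by $F$ and the other by the maps $F_t$. Thus any sequence of models allowed in [8, Theorem 5.7] can serve as the sequence of mean models.

Put $\Gamma_t:=t^{-1/9}(\log t)^8$.

**4.2 Theorem.** Suppose that Assumptions 2.2 and 3.1 hold. Then for all states $x$, $z$ and $x_0$:

(a) $v_{t+1}(x)-v_t(x)\to j^*$ a.s.

(b) $v_t(x)-v_t(z)\to v^*(x)-v^*(z)$ a.s.

(c) The NVI policy is average optimal, and under it $n^{-1}\sum_{t<n}r(x_t,a_t)\to j^*$ a.s.

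(d) For each $t\ge2$, with probability at least $1-Ct^{-2}$, the errors in (a) and (b) and the loss $|\phi(x_t,a_t)|$ of the NVI policy are at most $C(\Gamma_t+\Delta_t)$. For $n\ge2$,
$$nj^*-\mathsf E\sum_{t<n}r(x_t,a_t)\le C\Big(n^{8/9}(\log n)^8+\sum_{t=1}^n\varepsilon(t)\Big).$$

The theorem rests on the following comparison, which does not require the mean models to converge. It is proved in Section 6.

**4.3 Theorem.** Suppose that Assumptions 2.2 and 3.1(a) hold and that the NVI policy is used. Let $x\in X$ and $t\ge2$. With probability at least $1-Ct^{-2}$ there is a number $c$ such that
$$|v_t(y)-\bar v_t(y)-c|\le C\Gamma_t\quad\text{and}\quad|Q_t(y,a)-\bar Q_t(y,a)-c|\le C\Gamma_t$$
for all $y\in\{x,x^*,x_t\}$ and $a\in A_t(y)$.

*Proof of Theorem 4.2.* Take $x^*=z$. On the event of Theorem 4.3 put $c':=c+\bar v_t(x^*)$. For $y\in\{x,z,x_t\}$ and $a\in A_t(y)$, both
$$|v_t(y)-c'-v^*(y)|\quad\text{and}\quad|Q_t(y,a)-c'-j^*-v^*(y)-\phi(y,a)|$$
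are at most $\zeta_t(y)+C\Gamma_t$. Also, $\max_{a\in A_t(y)}\phi(y,a)=-\omega_t(y)\ge-\zeta_t(y)$. Therefore
$$|v_{t+1}(x)-v_t(x)-j^*|\le3\zeta_t(x)+C\Gamma_t,$$
$$|v_t(x)-v_t(z)-v^*(x)+v^*(z)|\le\zeta_t(x)+\zeta_t(z)+C\Gamma_t,$$
$$|\phi(x_t,a_t)|\le3\zeta_t(x_t)+C\Gamma_t.$$
By the Borel–Cantelli lemma, these inequalities hold a.s. for all large $t$. Lemma 3.3 gives (a), (b) and the first part of (d). Lemma 2.4(b) and 2.3 give (c). Since $|\phi|\le C$, taking expectations in 2.3 gives the second part of (d). □

## 5. ADAPTIVE CONTROL MODELS

### Unknown disturbance law

Suppose that $F$ and $r$ are known, the disturbances are observed, and $\nu$ is unknown. Take $F_t=F$ and $r_t=r$. The NVI policy then involves neither $\nu$ nor $\alpha$. If $A$ is finite, choose the selectors so that $A_t(x)=A(x)$ for $t\ge|A|$. Theorem 4.2 yields the following counterpart of [8, Theorem 6.8(b)–(d)].

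**5.1 Corollary.** Conclusions 4.2(a)–(c) hold for every law $\nu$ under which the true model satisfies Assumptions 2.2. If $A$ is finite, the errors in 4.2(a) and (b) are a.s. $O(\Gamma_t)$, and for $n\ge2$
$$nj^*-\mathsf E\sum_{t<n}r(x_t,a_t)\le C\big(|A|+n^{8/9}(\log n)^8\big).$$

For instance, let $A$ be finite and $x_{t+1}=G(x_t,a_t)+\xi_t$ in $\mathbb R^d$, with $G$ and $r$ bounded and measurable. The corollary applies whenever $\nu$ dominates a positive multiple of a nondegenerate Gaussian law. The rest of $\nu$ may be singular.

### The principle of estimation and control

In the next three examples $\nu$ is uniform on $[0,1]$. The letter $S$ denotes a finite list of points of $[0,1]$, and $S+\xi$ is that list with $\xi$ appended. Such lists form a Borel space.

**5.2 Example.** The states are pairs $(S,b)$ with $b\in\{0,1\}$, and $x_0=x^*=(\emptyset,0)$. Let $A=\{0,1,2\}$, $I_1=[0,\frac12)$ and $I_2=[\frac12,1]$. Action 0 pays 1 and leads to $x^*$. An action $a\in\{1,2\}$ pays $2b$ and leads to
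$$(S,1)\ \text{ if }\xi\in S,\qquad(S+\xi,0)\ \text{ if }\xi\in I_a\setminus S,\qquad x^*\ \text{ otherwise.}$$
Since $q(\{x^*\}\mid k)\ge\frac12$, Assumptions 2.2 hold. Here $j^*=1$ and $v^*(S,b)=b$.

In the $t$-th empirical model, choose $a\in\{1,2\}$ so that $I_a$ contains the first sample missing from $S$, and choose $a=1$ if none is missing. From any state this collects all the samples within $t$ steps with probability at least $t^{-t}$. The process then stays at a state $(S,1)$ and earns 2 forever. So *every empirical model has optimal average reward 2*, and none of its optimal stationary policies uses action 0 at $x^*$.

The PEC policy uses such a stationary policy at each time. In the true system $b=0$ at all times a.s., so the reward never exceeds 1, and PEC earns 0 at $x^*$. Its average reward is therefore at most $\frac12$. By Corollary 5.1, the NVI policy earns 1.

Now let $y_t:=((\xi_0,\dots,\xi_{t-1}),1)$. Then $v_{s+1}(y_t)\ge2+v_s(y_t)$ for $3\le s\le t$, whereas $v_t(x^*)/t\to1$ a.s. Thus neither 4.2(a) nor 4.2(b) holds uniformly in $x$. Moreover, $q_t(\cdot\mid y_t,1)$ is singular with respect to both $q(\cdot\mid y_t,1)$ and $q_t(\cdot\mid x^*,0)$. So hypotheses (i) and (ii) of the Introduction both fail.

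### Limits of the theorem

**5.3 Example.** Condition 2.2(c) cannot be replaced by the existence of a bounded solution of (OE). Keep the states and $x_0$ of Example 5.2, and let $A=\{0,1\}$,
$$F((S,b),a,\xi)=(S+\xi,\ a1_{\{\xi\in S\}}),\qquad r((S,b),a)=2b+1-a.$$
Then $j^*=1$ and $v^*=2b$ solve (OE). The list in $x_t$ contains all the samples, and $v_t(S,1)-v_t(S,0)=2$ for $t\ge2$. So the NVI policy takes action 1 for all $t\ge2$, and its average reward is 0.

**5.4 Example.** One cannot maximize over all of $A(x)$ in 4.1. Let $X=\{0,1\}$ and $A=[0,1]$. Let $S(\cdot)$ be a Borel map from $A$ onto the finite lists, with $S(a)=\emptyset$ for $a<\frac12$. Put $F(x,a,\xi)=1_{\{\xi\in S(a)\}}$ and $r(x,a)=2x-\min(a,\frac12)$. The true next state is 0 a.s., so Assumptions 2.2 hold and $j^*=0$. For $t\ge2$, every unrestricted maximizer has all the samples in $S(a)$. The resulting average reward is $-\frac12$.

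**5.5 Example.** The sequence $v_t(x)-tj^*$ need not converge. Let $X=\{0,1\}$ with one action, let the $\xi_t$ be fair coin tosses, and put $F(x,a,\xi)=\xi$ and $r=x$. Up to a term independent of $t$, the quantity $v_t(0)-t/2$ equals $\sum_{s=2}^{t-1}s^{-1}\sum_{j<s}(\xi_j-\frac12)$. This is a sum of independent terms of size $O(\log t)$, with total variance of order $t$. By the central limit theorem it is not bounded in probability.

## 6. APPENDIX: Proof of Theorem 4.3

We first construct functions $w_s$ that are close to $\bar v_s$ and nearly solve the empirical recursion (Lemma 6.3). We then use the latest samples to contract $v_s-w_s$ (Lemmas 6.4–6.6). Finally we pass from fixed states to $x_t$.

### Conventions

We may assume that $t$ exceeds a bound depending only on $\alpha$ and $R$. Put $m:=\lceil(\log t)^2\rceil$. An event is *negligible* if, for every $d$, its probability is at most $t^{-d}$ times a constant depending only on $d$, $\alpha$ and $R$. These bounds will be uniform in all other parameters, so unions of polynomially many such events are negligible.

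We use McDiarmid's inequality [16]. If a function $f$ of $L$ independent variables changes by at most $\beta$ when one variable is changed, then
$$\mathsf P(|f-\mathsf Ef|>u)\le2\exp\big(-2u^2/(L\beta^2)\big).$$
A random function on $X$ is *$\beta$-stable* in a set of samples if changing any one of them changes the function by at most $\beta$ in supremum norm. We fix a point $\xi^\circ\in\Xi$.

Put $F_\infty:=F$. A *letter* is a map $z\mapsto F_n(z,g_i(z),\xi_j)$, where $n\in\{1,\dots,t,\infty\}$, $1\le i\le t$ and $0\le j<t$. We say that it *uses* the index $j$. A *word* is a sequence of letters, applied in turn.

Let $N_\ell$ be the random finite set of states obtained from the roots $x$ and $x^*$ by words of length at most $\ell$. If $z\in N_\ell$, $n\le t$ and $a\in A_n(z)$, then $q_n(\cdot\mid z,a)$ is carried by $N_{\ell+1}$. For $\ell\ge1$ there are at most $t^{7\ell}$ choices of a root, such a word, and an action index $i\le t$. Hence:

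**6.1** If to each root, word of length at most $2\ell$ and action index there corresponds an event of probability at most $Ce^{-\ell m/C}$, then the union of these events is negligible.

### An approximate solution

Let $\eta_s:=q_s\bar v_s-\bar q_s\bar v_s$, so that $|\eta_s|\le H$. For every $u\in M(X)$,

**6.2** $$|T_su(y)-\bar v_{s+1}(y)|\le\max_{a\in A_s(y)}\big\{|\eta_s(y,a)|+q_s|u-\bar v_s|(y,a)\big\}.$$

For $t/2\le s\le t$ define
$$w_s:=T_{s-1}\cdots T_{s-m}\bar v_{s-m}.$$
Consider any function $T_{n+i-1}\cdots T_n\bar v_n$ with $n\ge t/3$ and $i\le m+1$. By 6.2 it is within $iH$ of $\bar v_{n+i}$, so its span is at most $Cm$. Each $T_s$ is nonexpansive, and for fixed $u$ a change of one sample alters $T_su$ by at most $\operatorname{sp}(u)/s$. Hence all these functions, and in particular $w_s$, are $(Cm^2/t)$-stable in all the samples. Note also that $v_s$, $\bar v_s$ and $w_s$ are bounded by $Rs$.

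**6.3 Lemma.** Let $1\le\ell\le t^{2/3}$. Outside a negligible event:

(a) $|\eta_s(z,a)|\le C(\ell m/t)^{1/2}$ for $t/2\le s\le t$, $z\in N_\ell$ and $a\in A_s(z)$.

(b) $\operatorname{sp}(T_sw_s-w_{s+1};N_\ell)\le C\ell m^3/t$ for $t/2\le s<t$.

*Proof.* (a) Fix a root, a word and an action index, and condition on the samples that the word uses. This fixes $(z,a)$. Those samples contribute at most $\ell H/s$ to $|\eta_s(z,a)|$. The others contribute more than $H(\ell m/s)^{1/2}$ with probability at most $2e^{-2\ell m}$. Apply 6.1.

(b) For $0\le i\le m$ let
$$d_i:=T_{s-m+i}\cdots T_{s-m+1}(T_{s-m}\bar v_{s-m})-T_{s-m+i}\cdots T_{s-m+1}\bar v_{s-m+1},$$
the products being empty for $i=0$. Then $d_m=T_sw_s-w_{s+1}$ and $\|d_0\|\le H$. Each $d_i$ is $\sigma$-stable with $\sigma:=Cm^2/t$. Put
$$p:=\ell m,\qquad b:=\lceil64p/\kappa^2\rceil\le t/3,\qquad O_i:=\sup_{y,y'\in X}\|d_i(y)-d_i(y')\|_{L^p}.$$
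Let $n:=s-m+i+1$. The number $d_{i+1}(y)$ lies between the least and the greatest of $q_nd_i(y,a)$, $a\in A_n(y)$. Therefore
$$O_{i+1}\le t^{2/p}\sup_{k,k'}\|q_nd_i(k)-q_nd_i(k')\|_{L^p}.$$

Fix $k$ and $k'$. For an index set $J$, let $d_i^J$ be $d_i$ computed with the samples $\xi_j$, $j\in J$, replaced by independent copies. Up to an error $2b\sigma$, the difference $q_nd_i(k)-q_nd_i(k')$ is the average, over all $b$-element sets $J\subset\{0,\dots,n-1\}$, of
$$\frac1b\sum_{j\in J}Z_j,\qquad Z_j:=d_i^J(F_n(k,\xi_j))-d_i^J(F_n(k',\xi_j)).$$
The function $d_i^J$ has the law of $d_i$ and is independent of $(\xi_j)_{j\in J}$. Thus $\|Z_j\|_{L^p}\le O_i$. Given the variables that define $d_i^J$, the $Z_j$ are i.i.d. with mean $\bar Z:=\bar q_nd_i^J(k)-\bar q_nd_i^J(k')$.

The positive and negative parts of $\bar q_n(\cdot\mid k)-\bar q_n(\cdot\mid k')$ have equal mass, at most $\alpha$. So Minkowski's inequality gives $\|\bar Z\|_{L^p}\le\alpha O_i$. Conditional symmetrization and Khintchine's inequality give
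$$\Big\|\frac1b\sum_{j\in J}(Z_j-\bar Z)\Big\|_{L^p}\le\frac{2\sqrt p}{b}\Big\|\Big(\sum_{j\in J}Z_j^2\Big)^{1/2}\Big\|_{L^p}\le2\sqrt{p/b}\;O_i\le\frac\kappa4O_i.$$
Since $t^{2/p}\le1+\kappa/4$, we obtain $O_{i+1}\le(1-\kappa/2)O_i+3b\sigma$. Hence $O_m\le C\ell m^3/t$.

Let $z$ be given by a word of length at most $\ell$ that uses the index set $I$. Then $d_m^I$ is independent of $z$, and so
$$\|d_m(z)-d_m(x^*)\|_{L^p}\le O_m+2\ell\sigma\le C\ell m^3/t.$$
By Markov's inequality, $|d_m(z)-d_m(x^*)|$ exceeds $e$ times this bound with probability at most $e^{-\ell m}$. Apply 6.1. □

### Contraction from the latest samples

In the next two lemmas $L$, $\ell$ and $s$ are integers with
$$t^{5/9}\le L\le t^{3/5},\qquad mt/L\le\ell\le L/m,\qquad t/2+L\le s\le t.$$
We call $\xi_{s-L},\dots,\xi_{s-1}$ the *new* samples, and we put $\lambda:=\kappa L/(32t)$.

**6.4 Lemma.** Let $h(y)$ be a bounded measurable function of $(y,\xi_0,\dots,\xi_{s-1})$ that is $\beta$-stable in the new samples, with $\beta>0$. Put $\delta:=\beta m(\ell L)^{1/3}$. Let $\theta\in\mathbb R$ and $s-\ell\le n<s$. Outside a negligible event, at least one of the following holds:

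(+) $q_n(\{h\ge\theta-\delta\}\mid z,a)\ge\lambda$ for all $z\in N_{2\ell}$ and $a\in A_n(z)$;

(−) $q_n(\{h\le\theta+\delta\}\mid z,a)\ge\lambda$ for all $z\in N_{2\ell}$ and $a\in A_n(z)$.

*Proof.* Fix the values of $\xi_0,\dots,\xi_{s-L-1}$. All probabilities are conditional on these values, and the bounds do not depend on them. Put $\bar h(y):=\mathsf Eh(y)$. Apply Lemma 2.5 to the measures $\bar q_n(\cdot\mid k)$ and the set $B=\{\bar h\ge\theta\}$, obtaining $B'$ and $\mu$.

Let $\gamma:=\exp(-\delta^2/(4L\beta^2))$. As $\ell^2/L\ge t^2/L^3\ge t^{1/5}$, we have $\gamma\le\exp(-t^{1/15})$. By McDiarmid's inequality, $\mathsf P(|h(y)-\bar h(y)|>\delta/2)\le2\gamma^2$ for each $y$. By Fubini's theorem and Markov's inequality, the event
$$\mathcal G:=\big\{\mu\{y:|h(y)-\bar h(y)|>\delta/2\}\le\gamma\big\}$$
fails with probability at most $2\gamma\mu(X)$, which is negligible. Note that $\mathcal G$ does not refer to any word.

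Now fix a root, a word of length at most $2\ell$ and an action index. Condition also on the samples used by the word, which fixes the pair $k=(z,a)$. Let $J_0$ consist of the indices in $\{s-L,\dots,s-\ell-1\}$ that the word does not use. Then $|J_0|\ge L/2$, and all these indices occur in $q_n$.

For $j\in J_0$ let $Y_j:=F_n(k,\xi_j)$. Using independent auxiliary randomness, *mark* $j$ with probability equal to the density of $\bar q_n(\cdot\mid k)\wedge\mu$ with respect to $\bar q_n(\cdot\mid k)$, evaluated at $Y_j$. Independently over $j$,
$$\mathsf P(j\text{ is marked},\ Y_j\in\cdot\,)=\bar q_n(\cdot\mid k)\wedge\mu\le\mu.$$
The number of marked $j$ with $Y_j\in B'$ is binomial with mean at least $\kappa L/8$. By Chernoff's bound, it is below $\kappa L/16$ with probability at most $e^{-\kappa L/64}\le e^{-\kappa\ell m/64}$.

Let $D:=\lfloor\delta/(4\beta)\rfloor$, so that $\delta/(8\beta)\le D\le\kappa L/32$. Suppose that $\mathcal G$ occurs, and that some $D$-element set $J\subset J_0$ consists of marked indices with $|h(Y_j)-\bar h(Y_j)|>\delta$. Let $h^J$ be $h$ with $\xi_j$ replaced by $\xi^\circ$ for $j\in J$, and put
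$$E_J:=\{y:|h^J(y)-\bar h(y)|>3\delta/4\}.$$
Since $\|h-h^J\|\le\delta/4$, we have $Y_j\in E_J$ for all $j\in J$, and $\mu(E_J)\le\gamma$.

For a fixed $J$, the set $E_J$ is independent of the samples and marks indexed by $J$. So the probability that $\mu(E_J)\le\gamma$ and every $j\in J$ is marked with $Y_j\in E_J$ is at most $\gamma^D$. The supposed event therefore has probability at most
$$L^D\gamma^D\le\gamma^{D/2}\le\exp\big(-\delta^3/(64L\beta^3)\big)=e^{-\ell m^3/64}.$$

Thus, on $\mathcal G$ and outside an event of probability at most $2e^{-\kappa\ell m/64}$, at least $\kappa L/32$ indices $j<n$ satisfy both $F_n(k,\xi_j)\in B'$ and $|h-\bar h|(F_n(k,\xi_j))\le\delta$. This statement does not involve the marks. By 6.1 it holds for all roots, words and actions at once, outside a negligible event. It implies (+) if $B'=B$, and (−) otherwise. □

**6.5 Lemma.** Let $m^2\le G\le t^2$. Outside a negligible event, the following implication holds. If
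$$|v_n(z)-v_n(x^*)|\le G\quad\text{for all }s-L\le n\le s\text{ and }z\in N_{2L},\tag{1}$$
then
$$\operatorname{sp}(v_s-w_s;N_\ell)\le C\,Gm\,\frac{L(\ell L)^{1/3}}t+C\,\frac{m^3\ell}L.\tag{2}$$

*Proof.* Let $\Pi u$ be $u-u(x^*)$ truncated to $[-G,G]$. Truncation moves the difference of two numbers toward zero without changing its sign. As the normalized functions vanish at $x^*$, it follows that
$$\|\Pi u-\Pi u'\|\le\operatorname{sp}(\Pi u-\Pi u')\le\operatorname{sp}(u-u').$$
Define auxiliary functions by $\tilde v_{s-L}:=\Pi v_{s-L}$ and $\tilde v_{n+1}:=\Pi T_n\tilde v_n$.

The first of these does not depend on the new samples. Compare two runs of this recursion that differ in one new sample. Since $T_n$ is nonexpansive in span, the span of their difference grows by at most $4G/n\le8G/t$ per step. Hence, for $s-L\le n\le s$, the function $h_n:=\tilde v_n-w_n$ is $\beta$-stable in the new samples with $\beta:=9GL/t$. Also $\|h_n\|\le t^3$.

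Let $\delta$ be as in Lemma 6.4, and note that $\delta\ge1/t$. Discard the negligible events of that lemma for all $h_n$ with $s-\ell\le n<s$ and all $\theta\in t^{-1}\mathbb Z\cap[-t^3,t^3]$. Discard also the event of Lemma 6.3 for $N_{2\ell}$.

Assume (1). Induction on $n$ shows that $\tilde v_n=v_n-v_n(x^*)$ on $N_{L+s-n}$. For $s-\ell\le n\le s$ put
$$S_n:=N_{\ell+s-n},\qquad o_n:=\operatorname{sp}(v_n-w_n;S_n).$$
On $S_n$ the functions $h_n$ and $v_n-w_n$ differ by a constant.

Let $n<s$, and let $h^-$ and $h^+$ be the minimum and maximum of $h_n$ on $S_n$. Choose a grid point $\theta$ within $\delta$ of their midpoint. In case (+), for all $z\in S_{n+1}$ and $a\in A_n(z)$,
$$h^-+\lambda(o_n/2-2\delta)\le q_nh_n(z,a)\le h^+.$$
In case (−) the symmetric bounds hold. In either case all the numbers $q_n(v_n-w_n)(z,a)$ lie in one interval of length at most $(1-\lambda/2)o_n+2\lambda\delta$. The numbers $T_nv_n(z)-T_nw_n(z)$ lie in the same interval. Since
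$$v_{n+1}-w_{n+1}=(T_nv_n-T_nw_n)+(T_nw_n-w_{n+1}),$$
Lemma 6.3(b) gives
$$o_{n+1}\le(1-\lambda/2)o_n+2\lambda\delta+C\ell m^3/t.$$
After $\ell$ steps,
$$o_s\le4Rt\,e^{-\lambda\ell/2}+4\delta+Cm^3\ell/L.$$
As $\lambda\ell\ge\kappa m/32$, the first term is at most $1/t$. This proves (2). □

**6.6 Lemma.** Outside a negligible event, $\operatorname{sp}(v_s-\bar v_s;N_{2m})\le Cm^4t^{-1/9}$ for all $3t/4\le s\le t$.

*Proof.* For $0\le i\le15$ put
$$L_i:=\lceil t^{5/9}\rceil m^{4i},\qquad G_i:=m^2t^{i/15},\qquad t_i:=t/2+L_{i+1}+\dots+L_{15}.$$
We show by downward induction that, outside a negligible event,
$$\operatorname{sp}(v_s;N_{2L_i})\le G_i\quad\text{for }t_i\le s\le t.\tag{3}$$
For $i=15$ this follows from $\|v_s\|\le Rt$. Suppose that (3) holds for some $i\ge1$, and let $t_{i-1}\le s\le t$. Apply Lemma 6.5 with $L=L_i$, $\ell=2L_{i-1}$ and $G=G_i$. Since $\operatorname{sp}(w_s)\le Cm$ and $L_i^{5/3}/t\le Cm^{100}t^{-2/27}$,
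$$\operatorname{sp}(v_s;N_{2L_{i-1}})\le Cm+CG_im^{101}t^{-2/27}+C/m.$$
For large $t$ this is at most $G_{i-1}$, because $2/27>1/15$. This proves (3).

Apply Lemma 6.5 once more, with $L=L_0$, $\ell=\lceil mt/L_0\rceil$ and $G=m^2$. Since $t_0+L_0\le3t/4$ and $\ell\ge2m$, we get
$$\operatorname{sp}(v_s-w_s;N_{2m})\le Cm^4t^{-1/9}\quad\text{for }3t/4\le s\le t.$$
Finally, 6.2 and Lemma 6.3(a), used with $\ell=3m$, give $|w_s-\bar v_s|\le Cm^2t^{-1/2}$ on $N_{2m}$. □

### The state of the controlled process

Put $s_0:=t-m$ and $c:=v_{s_0}(x^*)-\bar v_{s_0}(x^*)$. Call a state $z$ *$K$-good* if
$$|v_{s_0}(z)-\bar v_{s_0}(z)-c|\le Km^4t^{-1/9},$$
$$|\eta_s(z,a)|\le Kmt^{-1/2}\quad\text{for all }s_0\le s\le t\text{ and }a\in A_s(z).$$
By Lemmas 6.3(a) and 6.6, there is $K=K(\alpha,R)$ such that every state of $N_{2m}$ is $K$-good outside a negligible event. This holds uniformly in the root $x$.

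Let $s_0\le\tau<t$. Changing $\xi_\tau$ leaves $v_{s_0}$ and $c$ unchanged, and it alters $\eta_s$ by at most $H/s$. A fixed $K'$-good state is therefore $(K'+1)$-good after the change.

For $y\in X$, consider the states obtained from $y$ by words of length at most $2m$ that do not use $\tau$. Let $E_\tau(y)$ be the event that one of them fails to be $(K+1)$-good when $\xi_\tau$ is replaced by $\xi^\circ$. This event is determined by $(\xi_j)_{j\ne\tau}$, and it is negligible uniformly in $y$. Outside it, all those states are $(K+2)$-good for the actual samples.

Fix $k_0\in\mathbb K$ and let $\mu_0:=q(\cdot\mid k_0)$. Choose a jointly measurable version of the density of $q(\cdot\mid k)\wedge\mu_0$ with respect to $q(\cdot\mid k)$. Using auxiliary randomness, mark the time $\tau$ with probability equal to this density for $k=(x_\tau,a_\tau)$, evaluated at $x_{\tau+1}$.

Given $(\xi_j)_{j\ne\tau}$, the law of $x_{\tau+1}$ restricted to the event of a mark is at most $\mu_0$. Hence
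$$\mathsf P\big(\tau\text{ is marked and }E_\tau(x_{\tau+1})\text{ occurs}\big)\le\int\mathsf P(E_\tau(y))\,\mu_0(dy),$$
which is negligible. By 2.2(c), each time is marked with conditional probability at least $\kappa$ given the past. So the probability of fewer than two marks in $[s_0,t)$ is at most $2\alpha^{\lfloor m/2\rfloor}$, which is negligible too.

The state $x_t$ is obtained from $x_{\tau+1}$ by a word of length less than $m$ that does not use $\tau$. Thus, outside a negligible event, there are two distinct indices $\tau,\tau'$ with the following property:

**6.7** Every state obtained from $x$, $x^*$ or $x_t$ by a word of length at most $m+1$ that does not use both $\tau$ and $\tau'$ is $(K+2)$-good.

Fix samples for which 6.7 holds. Let $y\in\{x,x^*,x_t\}$ and $a\in A_t(y)$, and put $D_s:=|v_s-\bar v_s-c|$. By the definition of $Q_t$ and by 6.2,
$$|Q_t(y,a)-\bar Q_t(y,a)-c|\le|\eta_t(y,a)|+q_tD_t(y,a),$$
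$$D_{s+1}(z)\le\max_{a'\in A_s(z)}\{|\eta_s(z,a')|+q_sD_s(z,a')\}.$$
Iterate these inequalities down to $s_0$, choosing maximizing actions. This bounds each of $|Q_t(y,a)-\bar Q_t(y,a)-c|$ and $D_t(y)$ by an average over paths of at most $m+1$ letters starting at $y$. The quantity averaged is the sum of the terms $|\eta_s|$ along the path, plus $D_{s_0}$ at its endpoint. In this average the index used at stage $s$ is uniform on $\{0,\dots,s-1\}$, independently over the stages.

The paths that use both $\tau$ and $\tau'$ have total weight at most $(m+1)^2/s_0^2$. On them the quantity averaged is at most $(m+1)H+4Rt$. On every other path, 6.7 bounds it by $Cm^2t^{-1/2}+Cm^4t^{-1/9}$. The average is therefore at most
$$Cm^2/t+Cm^4t^{-1/9}\le C\Gamma_t.$$
All discarded events are negligible, and Theorem 4.3 follows. □

## REFERENCES

[1] O. Bousquet and A. Elisseeff: Stability and generalization. J. Mach. Learn. Res. *2* (2002), 499–526.

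[2] X. Chen, E. S. Isik and J. Milz: Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520, 2026.

[3] A. Federgruen and P. J. Schweitzer: Nonstationary Markov decision problems with converging parameters. J. Optim. Theory Appl. *34* (1981), 207–241.

[4] V. Feldman and J. Vondrák: High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In: Proc. 32nd Conference on Learning Theory, 2019.

[5] E. I. Gordienko: Adaptive strategies for certain classes of controlled Markov processes. Theory Probab. Appl. *29* (1985), 504–518.

[6] E. I. Gordienko and J. A. Minjárez-Sosa: Adaptive control for discrete-time Markov processes with unbounded costs: average criterion. Math. Methods Oper. Res. *48* (1998), 37–55.

[7] W. B. Haskell, R. Jain and D. Kalathil: Empirical dynamic programming. Math. Oper. Res. *41* (2016), 402–429.

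[8] O. Hernández-Lerma: Approximation and adaptive control of Markov processes: average reward criterion. Kybernetika *23* (1987), 265–288.

[9] O. Hernández-Lerma: Adaptive Markov Control Processes. Springer-Verlag, New York 1989.

[10] O. Hernández-Lerma and R. Cavazos-Cadena: Density estimation and adaptive control of Markov processes: average and discounted criteria. Acta Appl. Math. *20* (1990), 285–307.

[11] O. Kallenberg: Foundations of Modern Probability. Second edition. Springer-Verlag, New York 2002.

[12] A. D. Kara, M. Raginsky and S. Yüksel: Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control. Automatica *139* (2022), 110179; arXiv:2003.05769.

[13] M. Kearns, Y. Mansour and A. Y. Ng: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning *49* (2002), 193–208.

[14] A. S. Kechris: Classical Descriptive Set Theory. Springer-Verlag, New York 1995.

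[15] F. Luque-Vásquez and J. A. Minjárez-Sosa: Empirical approximation in Markov games under unbounded payoff: discounted and average criteria. Kybernetika *53* (2017), 694–716.

[16] C. McDiarmid: On the method of bounded differences. In: Surveys in Combinatorics 1989. Cambridge University Press, Cambridge 1989, pp. 148–188.

[17] E. Nummelin: A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. verw. Gebiete *43* (1978), 309–318.

[18] Y. Zhou, Y. Song and S. Yüksel: Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.
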